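# The Value of Network Information to a Dynamic Adversary in Ring Coordination Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** What does an adversary lose if it sees every agent's action but does not know who is linked to whom? How much memory makes up for the loss? We study these questions for log-linear learning on an unknown ring, with payoff gain $\alpha\in(0,1)$ and an adversary that influences a fraction $\gamma>0$ of the agents. Paarporn et al. concluded that an uninformed adversary cannot push efficiency below $1/(1+\alpha)$, and that for $\gamma>\alpha$ it is better to be informed than dynamic. Both conclusions fail once the uninformed adversary uses the observed profile to select its targets. A single memoryless policy goes below $1/(1+\alpha)$ on every large ring, and it outperforms all static informed policies if $\alpha\ge1/5$, $\gamma\le2\alpha$, or $\gamma\ge3/7$. We then determine how far this can go for damage that is *sustained* throughout a stochastically stable class. For $\alpha\ge1/3$, an entropy-constrained program gives the exact tradeoff between budget, memory and sustained damage on large rings. For every $\alpha$, the optimal sustained loss below $1/(1+\alpha)$ without memory is quadratic in $\gamma$ as $\gamma\to0$, and we find the constant. One bit of memory per agent makes it linear.

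## I. Introduction

An operator who cannot keep an attacker out of a networked system may still be able to hide its topology. This defense looks promising in coordination games. The most harmful attacks break the network into regions with conflicting conventions and hold the borders between them in place. An attacker who does not know the links cannot tell which agents are on a border.

Paarporn, Canty, Brown, Alizadeh and Marden [1] quantified this effect on rings. They found that a dynamic adversary without network information can at best spread the inferior convention to everyone. We show that it can do more, because the action profile can itself carry the missing information. The adversary fixes a table that assigns a set of targets to each profile. Learning then runs until it reaches a profile whose entry happens to cover its borders. The reach of this attack depends on how much information a profile can hold.

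### A. Model: Coordination Games on Rings

Let $\mathcal G_n$ be the set of all rings (Hamiltonian cycles) on the labeled agents $\{1,\dots,n\}$. Each agent plays $x$ or $y$. A link pays each endpoint $1+\alpha$ if both play $x$, $1$ if both play $y$, and $0$ otherwise. Throughout, $\alpha\in(0,1)$. The welfare $W(a)$ of a profile $a$ is the sum of all payoffs, and it is maximized by the all-$x$ profile $\vec x$. Under log-linear learning [4], a uniformly random agent revises at each step and chooses each action with probability proportional to $e^{\beta\cdot\text{payoff}}$.

Let $X(a)$ and $Y(a)$ be the sets of agents playing $x$ and $y$. In a profile where both are nonempty, a *segment* is a maximal arc with a common action. A segment of length one is a *singleton*. The *level* $m(a)$ is half the number of miscoordinated links. Counting links gives

$$\frac{W(a)}{W(\vec x)}=\frac{1-\Delta(a)}{1+\alpha},\qquad \Delta(a):=\frac{(2+\alpha)m(a)-\alpha|X(a)|}{n}. \tag{1}$$

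We call $\Delta(a)$ the *damage*. It measures the loss beyond that of the all-$y$ profile $\vec y$.

### B. Models of Adversarial Information

A *placement* is a pair of disjoint sets $(S_x,S_y)$ with $|S_x|+|S_y|\le\gamma n$. Each agent in $S_z$ perceives one extra neighbor, a *$z$-node*, that plays $z$. These links do not count toward welfare. A *static* policy uses one placement forever.

A *dynamic* policy has a register with values in a finite set $\mathcal M$. In state $(a,w)$, it draws a placement and the next register value from a distribution $\pi(\cdot\mid a,w)$ that does not depend on $\beta$. We require the resulting chain to be ergodic for finite $\beta$, which is automatic if $|\mathcal M|=1$. Let $\Pi_n(\gamma,R)$ be the set of such policies with $|\mathcal M|\le e^{Rn}$. The case $R=0$ gives the stationary policies of [1], which we call *memoryless*. An *informed* adversary chooses its policy knowing $G$. An *uninformed* adversary must use one policy for all of $\mathcal G_n$.

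A recurrent class of the chain at $\beta=\infty$ is *stochastically stable* if its stationary probability has a positive limit as $\beta\to\infty$. With $E$ ranging over these classes, define

$$\eta(G,\pi)=\min_E\min_{(a,w)\in E}\frac{W(a)}{W(\vec x)},\qquad \bar\eta(G,\pi)=\min_E\max_{(a,w)\in E}\frac{W(a)}{W(\vec x)}.$$

The first is the efficiency used in [1]. The second, the *sustained efficiency*, counts only damage that best responses do not undo. Always $\eta\le\bar\eta$. The two agree when each stable class has a single profile, as is the case for static policies and for the attacks constructed in [1].

### C. Summary of Contributions

Theorem 2.1 bounds the sustained efficiency that an uninformed adversary can induce on large rings, at every budget and memory rate. The bounds coincide for $\alpha\ge1/3$. Without memory, the corresponding damage bounds agree to leading order as $\gamma\to0$ for every $\alpha$ (Theorem 2.2). On almost all rings, damage of the same order $\gamma^2$ can be forced in every stochastically stable state (Theorem 2.3).

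Theorems 3.1 and 3.2 revisit the comparison between information and sophistication. For $\alpha\ge1/5$, there is no positive budget at which a static informed adversary does as well as a memoryless uninformed one. For $\alpha,\gamma\ge1/2$, network information is asymptotically worthless to a dynamic adversary. Both statements hold for the original measure $\eta$.

### D. Related Work

Impersonation attacks on log-linear learning were introduced in [2], [3], where the goal is to stabilize $\vec y$. Their adversaries either know the graph or choose targets uniformly at random. Defenses are studied in [6], [7]. Work on steering learners under uncertainty [8], [9] concerns unknown learning rules or payoffs.

The closest work is [1]. It defines dynamic uninformed policies as state-dependent and agnostic to the graph. However, the proof of its bound $1/(1+\alpha)$ [1, Thm. 2.2] considers placements that do not exploit which agents play which action. We work with the full class.

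We borrow from [1] the defense of segment endpoints and the use of a fixed set of influenced agents, and from [2] the use of a single randomly placed node. Our tree manipulations are standard [5], [10]. Our code follows the random-coding idea of [11], [12]: among many admissible words, some word conveys the desired message to a decoder that does not know which words are admissible.

## II. The Impact of Memory on Uninformed Adversaries

Let $\lambda=\lceil1/\alpha\rceil$. For $0\le v\le u$, let $h(u,v)=u\ln u-v\ln v-(u-v)\ln(u-v)$, with $0\ln0=0$.

Fix an integer $L\ge2$. For nonnegative variables $\xi,p,q,\nu_2,\dots,\nu_L$, put $\mu=\sum_\ell\nu_\ell$ and $\sigma=\sum_{\ell<L}\ell\nu_\ell$, and define

$$H=h(1-\xi-\mu,\mu)+h\big(\xi-\sigma-(L-1)\nu_L,\nu_L\big)+\sum_\ell\nu_\ell\ln\frac{\mu}{\nu_\ell},$$

$$C=h(1-\xi,2\mu)-h(p,2\mu)+h(\xi,\sigma)-h(q,\sigma).$$

Consider the program

$$\begin{aligned}D_L(\gamma,R):=\max\ &(2+\alpha)\mu-\alpha\xi\\ \text{subject to }\ &p+q\le\gamma,\quad 2\mu\le p\le1-\xi,\quad \sigma\le q\le\xi,\\ &\sigma+L\nu_L\le\xi,\quad C\le H+R.\end{aligned}\tag{OPT}$$

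All variables are densities per agent. Here $\xi$ counts $x$-agents, while $p$ and $q$ count $y$-nodes and $x$-nodes. The variable $\nu_\ell$ counts $x$-segments of length $\ell$, except that $\nu_L$ counts those of length at least $L$. The last constraint says that the information $C$ needed to aim the nodes must fit in the profile, which holds $H$, and the register, which holds $R$.

**Theorem 2.1.** *Fix $\alpha\in(0,1)$, $\gamma\in(0,1]$ and $R\ge0$.*

*(i) Let $L=2$, or let $L=3$ and $\alpha<1/2$. For any policies $\pi_n\in\Pi_n(\gamma,R)$, all but a vanishing fraction of $G\in\mathcal G_n$ satisfy*

$$\bar\eta(G,\pi_n)\ge\frac{1-D_L(\gamma,R)}{1+\alpha}-o(1).$$

*(ii) There are policies $\pi_n\in\Pi_n(\gamma,R)$ such that every $G\in\mathcal G_n$ satisfies*

$$\eta(G,\pi_n)\le\bar\eta(G,\pi_n)\le\frac{1-D_\lambda(\gamma,R)}{1+\alpha}+o(1).$$

*In particular, for $\alpha\ge1/3$,*

$$\lim_{n\to\infty}\ \inf_{\pi\in\Pi_n(\gamma,R)}\ \max_{G\in\mathcal G_n}\bar\eta(G,\pi)=\frac{1-D_\lambda(\gamma,R)}{1+\alpha}.$$

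Thus, for $\alpha\ge1/3$, an operator who sees the optimal policy before wiring the ring does asymptotically no better than one who wires it at random. At small budgets, the bounds meet for all $\alpha$.

**Theorem 2.2.** *Fix $\alpha\in(0,1)$. As $\gamma\to0$, both $D_2(\gamma,0)$ and $D_\lambda(\gamma,0)$ equal $(K(\alpha)+o(1))\gamma^2$, where*

$$K(\alpha)=e\max_{t\ge1}\,(2-\alpha t)\frac{t^t}{(t-1)^{t-1}}.$$

*Moreover, $D_\lambda(\gamma,0)>0$ and $D_\lambda(\gamma,\ln2)\ge(2-\alpha)\gamma/4$ for all $\gamma\in(0,1]$.*

Hiding the topology from a memoryless adversary therefore limits sustained damage to order $\gamma^2$, but does not eliminate it.

The damaging state in Theorem 2.1(ii) may be one of many stochastically stable states, and its limiting probability may be small. The quadratic order does not depend on this feature.

**Theorem 2.3.** *There is an absolute constant $K_0>0$ with the following property. For every $\alpha\in(0,1)$ and $\gamma\in(0,1]$, there are policies $\pi_n\in\Pi_n(\gamma,0)$ such that, on all but a vanishing fraction of rings, every stochastically stable profile has damage at least $K_0\gamma^2$.*

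## III. Information Versus Sophistication

By [1, Thm. 3.3], static informed policies are strictly stronger than dynamic uninformed ones when $\gamma>\alpha$. Over the full class of memoryless policies, we obtain the opposite ordering for most parameters.

**Theorem 3.1.** *Let $\alpha\in(0,1)$ and $\gamma\in(0,1]$. If $\alpha\ge1/5$, or $\gamma\le2\alpha$, or $\gamma\ge3/7$, then*

$$\limsup_{n\to\infty}\ \inf_{\pi\in\Pi_n(\gamma,0)}\max_{G}\eta(G,\pi)<\liminf_{n\to\infty}\ \min_{G}\min_{\pi\text{ static}}\eta(G,\pi).$$

In two regimes, the uninformed adversary even matches a dynamic informed one.

**Theorem 3.2.** *(a) If $\alpha\ge1/3$, no informed policy with budget $\gamma$ and any finite register has $\bar\eta$ below the limit in Theorem 2.1 for $R=\ln2$.*

*(b) If $\alpha,\gamma\ge1/2$, then*

$$\lim_{n\to\infty}\ \inf_{\pi\in\Pi_n(\gamma,0)}\max_G\eta(G,\pi)=\frac{2+\alpha}{4(1+\alpha)},$$

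*and no informed policy with any finite register has smaller $\eta$.*

For $\alpha=1/2$, the value in (b) is $5/12$. The bounds in [1] are $2/3$ for uninformed adversaries and $11/21$ for informed ones. The latter rests on a minimum segment length derived for one particular policy. That policy creates $y$-segments among $x$-agents, whereas ours creates $x$-segments among $y$-agents, which has lower resistance.

## IV. Proofs: Limits of Uninformed Policies

### A. Preliminary: Resistances

A transition has *resistance* $r$ if its probability is of order $e^{-\beta r}$. The resistance of a path is the sum over its transitions. Put $\rho=1-\alpha$. The resistances of a single switch are as follows.

| Current action | Neighbors with that action | $y$-node | No node | $x$-node |
|---|---|---|---|---|
| either | 0 | $0$ | $0$ | $0$ |
| $y$ | 1 | $\rho$ | $0$ | $0$ |
| $y$ | 2 | $3$ | $2$ | $\rho$ |
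| $x$ | 1 | $0$ | $\alpha$ | $1+2\alpha$ |
| $x$ | 2 | $1+2\alpha$ | $2+2\alpha$ | $3+3\alpha$ |

Under a randomized policy, one takes the minimum over placements of positive probability. An agent with exactly one like neighbor is an *end*. A switch by an end preserves the level, and a switch by a singleton lowers it by one. Any other switch raises the level by one and has resistance at least $\rho$.

From now on, "class" means a recurrent class at $\beta=\infty$. Let $r(E,E')$ be the least resistance of a path from class $E$ to class $E'$. Let $\psi(E)$ be the least total resistance of a spanning tree on the classes that is directed toward $E$. Young's theorem [5] states that the stochastically stable classes are exactly the minimizers of $\psi$. We call $E$ a *trap* if $r(E,E')\ge\rho$ for all $E'\ne E$.

**Lemma 4.1.** *Let $E\ne E'$ be classes.*

*(a) If $r(E,E')\le\rho$ and $E'$ is a trap, then $\psi(E')\le\psi(E)$. The inequality is strict if all resistances from $E'$ to other classes exceed $\rho$.*

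*(b) If every sequence of classes from $E'$ to $E$ has a step of resistance greater than $r(E,E')$, then $E$ is not stochastically stable.*

*Proof.* Take an optimal tree rooted at $E$ and add the edge $(E,E')$. For (a), delete the edge leaving $E'$. For (b), delete the heaviest edge on the tree path from $E'$ to $E$. The result is a tree rooted at the tail of the deleted edge, and comparing weights proves the claim. ∎

### B. Proof of Theorem 2.1(i)

We first show that every stable class contains a state whose borders are covered. We then count such states on a random ring.

**Step 1: Necessary conditions for stability.** A placement *$L$-guards* a profile if the profile has no singletons, $S_y$ contains all $y$-ends, and $S_x$ contains all $x$-segments of length less than $L$.

**Lemma 4.2.** *Under any policy, the states of a class $E$ have a common level and no singletons. Let $(a,w)\in E$ maximize $|X(a)|$. Every placement used at $(a,w)$ 2-guards $a$. If $\alpha<1/2$ and $E$ is stochastically stable, every such placement 3-guards $a$.*

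*Proof.* Transitions of zero resistance never raise the level, so the level is constant on $E$. A singleton could lower it at zero resistance, so there are none. A $y$-end without a $y$-node could switch at zero resistance, which would increase $|X|$ within $E$.

Now let $\alpha<1/2$, and suppose an agent in an $x$-segment of length two lacks an $x$-node. It switches with resistance at most $\alpha<\rho$, and its partner follows at zero resistance. Hence $r(E,E')<\rho$ for some class $E'$ of lower level. Any return to $E$ must raise the level, so Lemma 4.1(b) shows that $E$ is not stable. ∎

**Step 2: Counting guarded profiles.** The *type* of a profile without singletons is $(N,m_2,\dots,m_L)$. Here $N=|X|$, and $m_\ell$ is the number of $x$-segments of length $\ell$ (at least $L$ when $\ell=L$). Let $m=\sum m_\ell\ge1$ and $s=\sum_{\ell<L}\ell m_\ell$.

Mark one $x$-segment, choose where it starts, and list all segment lengths in order. This shows that a type that occurs has

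$$\frac nm\binom{n-N-m-1}{m-1}\frac{m!}{\prod_\ell m_\ell!}\binom{N-s-(L-1)m_L-1}{m_L-1}=e^{nH+O(\ln n)} \tag{2}$$

profiles. The last binomial is read as $1$ if $m_L=0$.

Next, draw a uniform $P$-subset $S_y$ of $Y$ and an independent uniform $Q$-subset $S_x$ of $X$, where $P\ge2m$ and $Q\ge s$. They $L$-guard the profile with probability

$$\frac{\binom P{2m}\binom Qs}{\binom{n-N}{2m}\binom Ns}=e^{-nC+O(\ln n)}. \tag{3}$$

In (2) and (3), $H$ and $C$ are evaluated at $(\xi,p,q,\nu_\ell)=(N,P,Q,m_\ell)/n$.

**Step 3: A random ring.** For each state $(a,w)$, fix one placement of positive probability, and set $P=|S_y\cap Y(a)|$ and $Q=|S_x\cap X(a)|$. These choices do not depend on $G$.

Arrange the agents around the ring uniformly at random. For a fixed state, the positions of $X(a)$ form a uniform $N$-subset. Given these positions, $S_y\cap Y(a)$ and $S_x\cap X(a)$ occupy independent uniform subsets of the $y$-positions and the $x$-positions. So the state has a given type and is $L$-guarded with probability equal to the product of (2) and (3), divided by $\binom nN$.

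At most $\binom nNe^{Rn}$ states have $|X|=N$. The expected number of guarded states with a given type and given $P,Q$ is thus at most $e^{n(H+R-C)+O(\ln n)}$. There are only polynomially many choices of these parameters. Hence, for any $\varepsilon>0$, with probability $1-o(1)$ every guarded state of positive level satisfies $C\le H+R+\varepsilon$.

Such a state satisfies the other constraints of (OPT) automatically, so its damage is at most $D_L(\gamma,R+\varepsilon)$. States of level zero have damage at most $0\le D_L$. By Lemma 4.2, each stable class contains a guarded state. Finally, $D_L(\gamma,R+\varepsilon)\to D_L(\gamma,R)$ as $\varepsilon\to0$, by compactness. ∎

The same proof covers registers of size $e^{Rn+o(n)}$. In particular, sublinear memory does not escape the quadratic bound.

## V. Proofs: Performance of Coded Policies

### A. Proof of Theorem 2.1(ii)

Step 1 builds one table that provides guarded profiles on every ring. Step 2 turns it into a policy. Step 3 finds a ladder of traps, one per level, with resistance at most $\rho$ from each to the next. Step 4 shows that the top of the ladder is stochastically stable. Throughout, $n$ is large.

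**Step 1: The code.** Take an optimal point of (OPT) with $L=\lambda$. Appendix A exhibits a feasible point of positive value, so $\mu>0$. Let $\Phi(t)$ be $H+R-C$ with $\nu$ replaced by $t\nu$, for $t\in[0,1]$.

The function $\Phi$ is strictly concave. Indeed, $h$ is concave, the first term of $H$ is strictly concave in $t$, and the last term is linear. Moreover, for $v\le u$,

$$h(u,z)-h(v,z)=\int_0^z\ln\frac{u-z'}{v-z'}\,dz' \tag{4}$$

is convex in $z$.

Since $\Phi(0)=R\ge0$ and $\Phi(1)\ge0$, we have $\Phi>0$ on $(0,1)$. Shrink $\nu$ slightly, and then shrink $p$ slightly. At an arbitrarily small loss in value, this gives a feasible point with

$$2\mu<p<1-\xi,\qquad p+q<\gamma,\qquad \sigma+\lambda\nu_\lambda<\xi,\qquad C<H+R.$$

It suffices to attain the value of this point. Redefining $\Phi$ for it, concavity gives $\Phi(t)\ge t\Phi(1)>0$ for $t\in(0,1]$.

Let $N,P,Q,m^*$ be the integer parts of $\xi n,pn,qn,\mu n$, and let $|\mathcal M|=\lfloor e^{Rn}\rfloor$. Fix a set $T$ of $\lfloor P/2\rfloor$ agents that excludes agent 1. Put

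$$B=\lfloor\min(P,N)/3\rfloor,\qquad J=\lfloor\kappa n\rfloor,\qquad A=2J+2,$$

where the constant $\kappa\in(0,\mu)$ is small enough that

$$3A\le(|T|-2)B/(2n). \tag{5}$$

A *code* is a set of profiles $c$ with $|X(c)|=N$ in which agent 1 plays $y$, at pairwise Hamming distance greater than $2\lambda$. For each codeword $c$ and each $w\in\mathcal M$, the code also specifies a $Q$-set $S_x(c,w)\subseteq X(c)$ and a $P$-set $S_y(c,w)\subseteq Y(c)\setminus\{1\}$.

**Lemma 5.1.** *Some code has the following property. For every oriented ring and every $J<j\le m^*$, there are a codeword $c$ of level $j$ and a value $w$ such that $(S_x(c,w),S_y(c,w))$ $\lambda$-guards $c$, and agent 1 is the second agent of a $y$-segment of $c$ of length at least three.*

*Proof.* Give independent uniform priorities to all profiles with $|X|=N$ in which agent 1 plays $y$. Keep those whose priority is highest within distance $2\lambda$. Choose all the sets $S_x(c,w),S_y(c,w)$ uniformly and independently.

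Fix a ring and a level $j$, and put $t=j/(\mu n)\in[\kappa/\mu,1]$. Consider the type with $m_\ell=\lfloor(j-1)\nu_\ell/\mu\rfloor$ for $\ell<\lambda$ and $m_\lambda=j-\sum_{\ell<\lambda}m_\ell\ge1$. This type occurs, and it satisfies $s\le Q$ and $2j\le P<n-N$.

Each profile of this type has a $y$-segment of length at least three. By rotation, agent 1 is in the required position in at least a fraction $1/n$ of them. Among these, greedily select candidates at pairwise distance greater than $4\lambda$. This loses a factor of at most $(n+1)^{4\lambda}$. By (2), there remain $e^{nH_t-o(n)}$ candidates, where the subscript denotes evaluation at $t\nu$.

A candidate succeeds if it is a codeword and some $w$ guards it. By (3), this has probability at least

$$\tfrac12(n+1)^{-2\lambda}\min\{1,e^{n(R-C_t)-o(n)}\}.$$

Excluding agent 1 from $S_y$ only increases the probability in (3). The candidates succeed independently, since they depend on disjoint sets of priorities.

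Both $H_t$ and $H_t+R-C_t=\Phi(t)$ are bounded away from zero on $[\kappa/\mu,1]$. So all candidates fail with probability at most $\exp(-e^{\varepsilon n})$ for a fixed $\varepsilon>0$. A union bound over at most $n\cdot n!$ pairs of a level and a ring completes the proof. ∎

**Step 2: The policy.** Fix such a code. The *ball* of a codeword $c$ consists of the profiles obtained by switching at most $\lambda-2$ agents of $X(c)$ to $y$. Distinct codewords have disjoint balls.

**Definition 1 (Coded policy).** In state $(a,w)$, the adversary acts as follows.

- **(R1)** If $|Y(a)|\le3P/4$, place $y$-nodes on $Y(a)$ and on one uniformly random agent of $X(a)$.
- **(R2)** If $a_1=y$ and $A\le|X(a)|\le B$, place $y$-nodes on $T\cap Y(a)$ and $x$-nodes on $X(a)\cup\{1\}$.
- **(R3)** If $a$ is in the ball of $c$, place $y$-nodes on $S_y(c,w)$ and $x$-nodes on $S_x(c,w)\cup\{1\}$.
- **(R4)** Otherwise, place one node of uniformly random type on a uniformly random agent.

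The register is kept under (R3) and redrawn uniformly and independently under the other rules.

The four cases are disjoint, respect the budget, and make no reference to $G$. The chain is ergodic for finite $\beta$, since every switch is possible and the register is redrawn outside the balls.

Call a profile *free* if (R4) applies. At a free profile, every end can switch at zero resistance. A profile with $|X|\le N+2$ is free whenever $a_1=x$, or $|X|<A$, or $|X|>N$.

**Step 3: A ladder of traps.** Fix any ring, and number its positions clockwise with agent 1 at position $0$. The *$j$-comb* is the profile with $x$ exactly at positions $0,2,\dots,2j-2$.

**Lemma 5.2.** *Let $u$ have level $j\ge1$. Suppose that either $u_1=x$, or agent 1 and both its neighbors play $y$. Then a sequence of switches by ends leads from $u$ to the $j$-comb, with $|X|\le\max(|X(u)|-1,j+1)$ at all profiles after $u$. In the first case, agent 1 plays $x$ throughout. The reversed sequence also consists of switches by ends.*

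*Proof.* Shrink every $x$-segment to a singleton, retaining agent 1 if it plays $x$. A singleton at position $i$ can move to $i-1$ by two switches of ends, provided position $i-2$ plays $y$. If $u_1=y$, move the first singleton counterclockwise to position $0$. Then pack the others toward it in order. Reversing a level-preserving switch again preserves the level. ∎

**Lemma 5.3.** *There are traps $E_0,\dots,E_{m^*}$, each with a single profile, such that $E_j$ has level $j$ and $r(E_{j-1},E_j)\le\rho$. The profile of $E_0$ is $\vec y$, and the profile of $E_{m^*}$ has $|X|=N$.*

*Proof.* The class $E_0=\{\vec y\}\times\mathcal M$ is a trap by the table. In every $E_j$ below, $|X|\le N$, and agent 1 and its neighbors play $y$.

From $E_{j-1}$, switch agent 1 to $x$. This has resistance $\rho$ and raises the level to $j$. Lemma 5.2 then leads to the $j$-comb through free profiles. It remains to reach a trap of level $j$ from the comb at zero resistance.

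*Case $j\le J$.* Remove agent 1 and its neighbors, and split the rest of the ring into at most $2n/B$ arcs of length at most $B$. By (5), some arc contains $3A$ members of $T$. In this arc, form $j$ disjoint groups of consecutive members of $T$. The first $j-1$ groups have four members each, and the last has $A+2$.

Define $u$ by placing one $x$-segment strictly between the extreme members of each group. The first $j-1$ segments have length two, and the last has length $A-2(j-1)$. Then $|X(u)|=A$. By Lemma 5.2, $u$ is reached from the comb through profiles with $|X|<A$, all of which are free.

From $u$, switch $y$-ends outside $T$ until none remains. The segments stay strictly inside their groups, so (R2) applies throughout and each switch has zero resistance. The final profile $v$ has level $j$ and no singletons. All its $y$-ends have $y$-nodes, and all its $x$-agents have $x$-nodes. Every switch at $v$ therefore has resistance at least $\rho$, and $E_j=\{v\}\times\mathcal M$ is a trap.

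*Case $j>J$.* Take $(c,w)$ from Lemma 5.1. Let $u$ be $c$ with positions $-1$ and $0$ changed to $x$. It has level $j$ and $|X(u)|=N+2$. By Lemma 5.2, $u$ is reached from the comb through free profiles. Now switch position $0$ and then position $-1$. Both switches start at free profiles, and the second may set the register to $w$. Thus $(c,w)$ is reached at zero resistance.

Consider a path from $(c,w)$ of total resistance less than $\rho$. We claim that each of its profiles arises from $c$ by removing at most $\lambda-2$ agents in total from the ends of $x$-segments of length at least $\lambda$.

Such a profile lies in the ball of $c$ and has no singletons. By the table, only two kinds of switch can have resistance below $\rho$ there. One removes a further end of a long $x$-segment, with resistance at least $\alpha$. The other restores a removed agent next to its segment, with resistance zero. The path makes fewer than $\rho/\alpha\le\lambda-1$ removals, so the claim follows by induction.

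No switch at $(c,w)$ has zero resistance, and every state on such a path leads back to $(c,w)$ at zero resistance. Hence $E_j=\{(c,w)\}$ is a trap. ∎

**Step 4: Stochastic stability.** Let $E_x=\{\vec x\}\times\mathcal M$, which is a class.

**Lemma 5.4.** *From every state with $a\ne\vec x$, the class $E_0$ can be reached with resistance at most $\rho$. The class $E_x$ is not stochastically stable.*

*Proof.* If (R1) applies, switch $x$-ends at zero resistance until it stops applying. The profile is then free. Outside (R1), agent 1 receives an $x$-node with positive probability. So if it plays $y$, it can switch to $x$ with resistance at most $\rho$.

While $a_1=x$, only (R1) and (R4) apply. Both let any $x$-agent with a $y$-neighbor switch at zero resistance. Switch all $x$-agents in this way, leaving agent 1 for last. This proves the first claim. Starting from $\vec x$ with a switch by an agent other than 1, it also shows that $r(E_x,E_0)\le1+2\alpha$.

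Now take a path of resistance $r$ from another class $E$ to $E_x$. As shown above, $E$ contains a state outside (R1), and we may start the path there. No placement has more than $P$ $y$-nodes, so Lemma 4.2 bounds the level of $E$ by $P/2$. The level along the path is then at most $P/2+r/\rho$.

Just after its last state outside (R1), the path has $|Y|\ge3P/4-1$. The number of links joining two $y$-agents is $|Y|-m$, so at that time it is at least $P/4-1-r/\rho$. From then on, every $y$-agent has a $y$-node. A switch that destroys such links destroys at most two and has resistance at least $\rho$. Therefore

$$r\ge\frac\rho2\Big(\frac P4-1-\frac r\rho\Big),$$

which gives $r\ge\rho(P/4-1)/3>1+2\alpha$. Lemma 4.1(b) now applies to $E_x$. ∎

By Lemmas 4.1(a), 5.3 and 5.4, every class $E\ne E_x$ satisfies

$$\psi(E_{m^*})\le\dots\le\psi(E_0)\le\psi(E).$$

Since $E_x$ does not minimize $\psi$, the class $E_{m^*}$ does. By (1), its damage is $(2+\alpha)\mu-\alpha\xi+O(1/n)$ on every ring. ∎

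### B. Proof of Theorem 2.3

We use a code so sparse that, on most rings, its only guarded profiles are damaging ones. Set

$$P=\lfloor\gamma n/2\rfloor,\qquad B=\lfloor P/3\rfloor,\qquad \kappa=\gamma^2/300,$$

and define $T,J,A$ as before. Then (5) holds for large $n$. Put $\delta=300^{-8}$, $M=\lfloor\delta\gamma^2n\rfloor$ and $d=\lceil4/\gamma\rceil$.

Make each profile with $|X|=2M$ and $X\cap(T\cup\{1\})=\emptyset$ a codeword independently with probability $\delta^{7M/8}$. Use no register, and replace (R3) by the following rule.

- **(R3′)** If $a_1=y$ and $X(a)$ is the disjoint union of $X(c)$ and $Z$, where $c$ is a codeword and $|Z|\le d$, place $x$-nodes on $X(c)$ and $y$-nodes on $T\cup Z$. Break ties between codewords in a fixed order.

Since $2M+d<A$, the rules remain disjoint. A fixed profile falls under (R3′) with probability at most $(n+1)^d\delta^{7M/8}$. Draw the ring uniformly and independently of the code. The following three events have probability $1-o(1)$.

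*1) The low traps are unaffected.* The paths of Lemma 5.3 for $j\le J$ depend only on the ring and contain polynomially many profiles. With high probability, none of these falls under (R3′).

*2) No bad profile falls under (R3′).* Call a profile *bad* if it has no singletons, its level is between $1$ and $3M/4$, $|X|\le2M+d$, and all its $y$-ends lie in $T$. Choose the starting points and the lengths of the $x$-segments. For large $n$, the expected number of bad profiles is at most

$$\sum_{1\le j\le3M/4}\binom nj2^{2M+d}\gamma^{2j}\le n\,2^{2M+d}(4/\delta)^{3M/4}\le(16\delta^{-3/4})^M.$$

The expected number under (R3′) is thus at most $(n+1)^d(16/300)^M\to0$.

*3) A good codeword exists.* A *slot* is a pair of adjacent agents outside $T$ whose two outer neighbors lie in $T$, each followed outward by another member of $T$ within $d$ steps. With $\tau=\gamma/4$, the expected number of slots is

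$$(1+o(1))\,n(1-\tau)^2\tau^2\big(1-(1-\tau)^d\big)^2>\gamma^2n/72,$$

and the variance is $O(n)$. Discard the slots within distance $d+1$ of agent 1. Keep every third remaining slot, so that at least two slots lie between any two kept ones. With high probability, at least $\gamma^2n/250$ slots are kept. Any two of them are separated by at least three members of $T$.

Call a profile *good* if $X$ is a union of $M$ kept slots. There are at least $(250\delta)^{-M}$ good profiles, and $(250\delta)^{-M}\delta^{7M/8}=(6/5)^M\to\infty$. So with high probability some good profile is a codeword. Let $c$ be the first one in a fixed order. Conditioning on this choice does not make other codewords more likely. Hence, with high probability, no other codeword is within distance $2d$ of $c$.

Assume all three events. At $c$, the only switches of resistance at most $\rho$ are those of $y$-ends, and they have resistance exactly $\rho$. After one of them, zero-resistance switches can only move that border between its original position and the next member of $T$. That member does not become a singleton, because its segment contains a third member of $T$. All these profiles fall under (R3′) and lead back to $c$ at zero resistance. So $\{c\}$ is a class whose resistance to every other class exceeds $\rho$.

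From $E_{M-1}$, we reach the $M$-comb with resistance $\rho$. By Lemma 5.2, we then reach $c$ through profiles with $|X|<2M$, which are free. Lemma 4.1(a) gives $\psi(\{c\})<\psi(E_{M-1})\le\psi(E_0)$.

The proof of Lemma 5.4 still excludes $E_x$. It also still gives $\psi(E_0)\le\psi(E)$ for every other class $E$ that has a profile outside (R3′). Hence every stable class lies entirely under (R3′).

By Lemma 4.2, such a class contains a profile with no singletons and all $y$-ends in $T$. This profile is not bad, so the level of the class exceeds $3M/4$. For large $n$, all profiles of the class then satisfy

$$\Delta\ge\frac{(2+\alpha)\,3M/4-\alpha(2M+d)}{n}\ge\frac{\delta\gamma^2}{5}.$$

By averaging, some fixed code works for all but a vanishing fraction of rings. ∎

## VI. Conclusion

On rings, the action profile can stand in for knowledge of the topology, and the entropy constraint in (OPT) measures how well it does so. Hiding the topology limits the sustained damage of an adversary with sublinear memory to order $\gamma^2$. For $\alpha\ge1/3$, it gives no asymptotic gain in sustained efficiency against an adversary with one bit per agent.

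Several questions remain. We have not determined the exact tradeoff for $\alpha<1/3$, or the comparison with static policies when $\alpha<1/5$ and $2\alpha<\gamma<3/7$. Theorem 2.1(i) does not bound $\eta$ for policies whose stable classes contain several profiles. Finally, as in [1], we let $\beta\to\infty$ before $n\to\infty$. Our policies use exponentially large tables, and we make no claim about convergence times.

## Appendix

### A. Proof of Theorem 2.2

Note that $e^{h(t,1)}=t^t/(t-1)^{t-1}$, with $0^0=1$.

For the upper bound, take a feasible point of positive value with $L=2$ and $R=0$. Write $\xi=(1+t)\mu$. The value is $(2-\alpha t)\mu$, so $1\le t<2/\alpha$. Since $\mu\le\gamma/2$, we have $\xi=O(\gamma)$. From $h(u,v)\le v\ln(eu/v)$ and (4),

$$H\le\mu\ln(e/\mu)+\mu h(t,1),\qquad C\ge2\mu\ln\frac{1-\xi}{\gamma}.$$

Thus $C\le H$ forces $\mu\le e^{1+h(t,1)}\gamma^2/(1-\xi)^2$. This gives $D_2(\gamma,0)\le(K(\alpha)+o(1))\gamma^2$.

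For the lower bound, let $t$ attain $K(\alpha)$ and fix $\varepsilon\in(0,1)$. Take

$$\mu=(1-\varepsilon)e^{1+h(t,1)}\gamma^2,\qquad q=\xi=(1+t)\mu,\qquad p=\gamma-\xi.$$

Let $\nu_\ell=(\mu/t)(1-1/t)^{\ell-2}$ for $\ell<\lambda$, and $\nu_\lambda=\mu(1-1/t)^{\lambda-2}$. These values describe geometric lengths on $\{2,3,\dots\}$ with mean $1+t$ and entropy $h(t,1)$.

The geometric law is memoryless, so $\xi-\sigma-(\lambda-1)\nu_\lambda=t\nu_\lambda$. By the chain rule for entropy, the last two terms of $H$ sum to $\mu h(t,1)$. As $\gamma\to0$,

$$H/\mu=\ln(e/\mu)+h(t,1)+o(1),\qquad C/\mu=2\ln(1/\gamma)+o(1).$$

The difference tends to $-\ln(1-\varepsilon)>0$. So the point is feasible for small $\gamma$, and its value is $(1-\varepsilon)K(\alpha)\gamma^2$.

Since $D_\lambda$ is nondecreasing in $\gamma$ and $R$, it is positive for all $\gamma>0$. Theorem 2.1 implies $D_\lambda\le D_2$, which completes the asymptotics.

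Finally, $C\le(1-\xi)\ln2+\xi\ln2=\ln2$, so the entropy constraint is void when $R=\ln2$. The point with $\nu_2=\mu=\gamma/4$ and $\xi=p=q=\gamma/2$ is then feasible and has value $(2-\alpha)\gamma/4$. ∎

### B. Proof of Theorem 3.1

We first bound static policies, using the segment inequalities of [1, Sec. IV]. Under a static policy, stable profiles maximize the total weight of coordinated links, including adversarial ones [4]. They have no singletons.

Suppose a $y$-segment of length $\ell_y$ carries $k_y$ $y$-nodes, and an $x$-segment of length $\ell_x$ carries $k_x$ $x$-nodes. Switching a whole segment cannot increase the total weight, so

$$k_y\ge2+\alpha+\alpha\ell_y,\qquad (1+\alpha)k_x\ge g:=2+\alpha-\alpha\ell_x.$$

In a profile of positive level, the values $g$ sum to $n\Delta$. Summing both inequalities gives $\gamma\ge\alpha+\Delta+\Delta/(1+\alpha)$.

Pair each $x$-segment with the next $y$-segment. We claim that $g\le(2-\alpha)(k_x+k_y)/5$. If $k_x=0$, then $g\le0$. If $k_x+k_y\ge5$, the claim follows from $g\le2-\alpha$. Since $\ell_y\ge k_y\ge3$, the only other case is $k_x=1$ and $k_y=3$. This forces $\alpha\le1/4$, and then $g\le1+\alpha\le4(2-\alpha)/5$.

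Profiles of level zero have $\Delta\le0$. So every statically stable profile satisfies

$$\Delta\le\min\Big\{\frac{1+\alpha}{2+\alpha}\max(\gamma-\alpha,0),\ \frac{(2-\alpha)\gamma}{5}\Big\}. \tag{6}$$

By Theorem 2.1(ii), it suffices to show that $D_\lambda(\gamma,0)$ exceeds the right side of (6). Put

$$\gamma_0(\alpha)=\alpha+\frac{\alpha(2+\alpha)}{(1+\alpha)(1+3\alpha)}.$$

*Case $\gamma\le\alpha$.* The right side of (6) is zero, while $D_\lambda(\gamma,0)>0$.

*Case $\alpha<\gamma\le\gamma_0(\alpha)$.* Take

$$\nu_\lambda=\mu=\min\{\gamma/2,\,1/(\lambda+2)\},\qquad p=1-\xi=2\mu,\qquad q=0. \tag{7}$$

Then $C=0$, so the point is feasible. Its value is $(2+3\alpha)\mu-\alpha$. If $\mu=\gamma/2$, this exceeds $\gamma-\alpha$. Otherwise $\mu>\alpha/(1+3\alpha)$, and the value exceeds

$$\frac{\alpha}{1+3\alpha}=\frac{1+\alpha}{2+\alpha}\big(\gamma_0(\alpha)-\alpha\big).$$

*Case $\gamma\ge3/7$.* Take $\nu_2=\mu$, $\xi=q=2\mu$ and $p=\gamma-2\mu$. At $\mu=\gamma/5\ge3/35$,

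$$\begin{aligned}H-C&=(1-3\mu)\ln(1-3\mu)-(1-2\mu)\ln(1-2\mu)+\mu\ln(27\mu)\\&\ge\mu\ln\frac{27\mu}{e(1-2\mu)}\ge\mu\ln\frac{81}{29e}>0.\end{aligned}$$

So a slightly larger $\mu$ is also feasible, and its value exceeds $(2-\alpha)\gamma/5$.

The function $\gamma_0$ is increasing on $(0,1)$, and $\gamma_0(1/5)=103/240>3/7$. Also, $\gamma_0(\alpha)\ge2\alpha$ for $\alpha\le1/5$. The three cases therefore cover the stated range. ∎

### C. Proof of Theorem 3.2

(a) Lemma 4.2 holds for every policy on every ring. For $\alpha\ge1/3$, it shows that each stable class contains a $\lambda$-guarded profile. If this profile has positive level, it satisfies all constraints of (OPT) except possibly the entropy constraint, which is void at $R=\ln2$. If it has level zero, its damage is at most zero. In both cases its damage is at most $D_\lambda(\gamma,\ln2)$.

(b) Here $\lambda=2$. The point (7) has $\mu=1/4$ and value $(2-\alpha)/4$, so Theorem 2.1(ii) gives the upper bound. Conversely, stable profiles have no singletons by Lemma 4.2. Hence $|X|\ge2m$ and $m\le n/4$, and (1) gives $\Delta\le(2-\alpha)/4$. ∎
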